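# No-Regret Learning in Markov Decision Processes with Persistently Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. An adversary chooses the rewards and may also move every transition distribution, in every episode, by up to $\zeta$ in $\ell_1$ distance from an unknown nominal one. Under bandit feedback, known bounds on the regret against the best policy in hindsight are exponential in $H$ or contain a term linear in $\zeta T$.

We show that neither is needed for small $\zeta$. The regret can be made $\mathrm{poly}(H,S,A)\,T^{1-\Omega(1)}$ whenever $\zeta$ is polynomially smaller than $1/(H\sqrt S)$, and we determine to first order how the optimal exponent of $T$ approaches $1/2$ as $\zeta$ shrinks. The power of $H$ in this condition is optimal. A construction based on the sum-check protocol shows that some power of $S$ is also necessary. Finally, the term $\zeta T$ cannot be removed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

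## 1. Introduction

Adversarial MDPs model reinforcement learning in an environment that changes over time (Even-Dar et al., 2009). Most of the theory lets only the rewards change. In that model, Wang and Dong (2020) showed that Follow-the-Perturbed-Leader (FPL) matches the bounds then known for mirror descent in $S$, $A$ and $T$. The optimal leading term of the regret has since been determined up to logarithms, even with unknown transition and bandit feedback (Tiapkin et al., 2025; Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026).

A changing environment rarely keeps its dynamics exactly fixed. However, unrestricted changes of the transition make the problem computationally hard (Abbasi-Yadkori et al., 2013). Under bandit feedback they also force regret exponential in $H$ (Tian et al., 2021; Wang et al., 2026). Earlier work has responded in three ways.

- It weakens the benchmark to the value of a game (Tian et al., 2021; Liu et al., 2026).
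- It confines the adversary to a few steps, at a price exponential in their number (Schlisselberg et al., 2026).
- It pays for the total amount of change (Yu and Mannor, 2009; Jin et al., 2023). If each transition stays within distance $\zeta$ of a nominal one, Jin et al. obtain regret $\mathrm{poly}(H,S,A)\cdot\tilde O(\sqrt T+\zeta T)$, which is linear in $T$ for every $\zeta>0$.

This work keeps the original benchmark and lets the adversary perturb all transitions in all episodes. We ask how large $\zeta$ can be if the regret is to be sublinear in $T$ and polynomial in $H,S,A$. To our knowledge, no such guarantee was known for an inverse-polynomial $\zeta$. Table 1 lists the results.

| Radius | Result |
|---|---|
| $H\zeta\lesssim(HS^2A)^{-\beta}$ | Regret $\mathrm{poly}\cdot T^{\frac12+\frac1{4\beta}}$; no exponent below $\frac12+\frac1{4\beta+2}$ is possible (Theorems 1, 3, 6) |
| $H\sqrt S\,\zeta\le(HSA)^{-\delta}$ | Regret $\mathrm{poly}\cdot T^{1-\Omega(\delta^2)}$ (Theorems 2, 3) |
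| $\zeta=S^{-o(1)}$, $H^{-1+\delta}$ or $A^{-o(1)}$ | Regret $\mathrm{poly}\cdot T^{1-\Omega(1)}$ is impossible (Theorems 4, 5, 6) |
| Any inverse polynomial | Polynomial-time algorithms cannot avoid a term $\Omega(\zeta T)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 7) |

*Table 1. Summary of results under bandit feedback. Here $\beta,\delta>0$ are constants, and poly denotes a polynomial in $H,S,A$.*

## 2. Preliminaries

**Adversarial MDP.** The state set $\mathcal S$ and action set $\mathcal A$ have sizes $S,A\ge2$, and $H\ge2$. Before episode $t$, an adversary who knows the past chooses transitions $P_{t,h}(\cdot|s,a)$ and rewards $r_{t,h}(s,a)\in[0,1]$ for $h\le H$. The agent starts at a fixed state $s_1$ and acts for $H$ steps. It observes only its own trajectory and the rewards along it.

Let $\Pi$ be the set of deterministic Markov policies, so that $\ln|\Pi|=HS\ln A$. Let $V_t^\pi$ be the value of $\pi$ in episode $t$, and let $HY_t$ be the total reward that the agent collects in that episode. Define
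$$\mathrm{Regret}(T)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\bigl(V_t^\pi-HY_t\bigr).$$

**Radius.** The adversary has *radius* $\zeta$ if there is a fixed *nominal transition* $\bar P$ with
$$\|P_{t,h}(\cdot|s,a)-\bar P_h(\cdot|s,a)\|_1\le\zeta\qquad\text{for all }t,h,s,a.$$
The agent knows $T$ and the upper bound $\zeta$. The rewards are unrestricted.

**Notations.** Write $N=HSA$ and $y_t(\pi)=V_t^\pi/H$. The symbol $\mathbb E_t$ conditions on the past and on $(P_t,r_t)$. For a transition $P$, let $P_h^\pi$ be the $S\times S$ matrix induced by $\pi$ at step $h$, and let $r_h^\pi(s)=r_h(s,\pi_h(s))$. The norm $\|M\|$ of a matrix is the largest $\ell_1$ norm of a row. This norm is submultiplicative. The pseudoinverse of $\Sigma$ is $\Sigma^+$.

## 3. FPL for Known Nominal Transition

In this section the agent knows $\bar P$. The algorithm perturbs the scores of whole policies with Gumbel noise, so it is equivalent to exponential weights.

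> **Algorithm 1: FPL over policies.** For $t=1,\dots,T$:
> 1. Draw independent standard Gumbel variables $g(\pi)$, $\pi\in\Pi$.
> 2. With probability $\gamma$, explore. Otherwise play the maximizer of $g(\pi)/\eta+\sum_{\tau<t}(\hat y_\tau(\pi)+b_\tau(\pi))$.
> 3. For every $\pi$, form an estimate $\hat y_t(\pi)$ and a bonus $b_t(\pi)\ge0$. The bonus depends only on earlier episodes.

Let $w_t$ be the law of the maximizer in step 2. The following standard lemma reduces the problem to estimation.

**Lemma 1.** *Suppose that for all $t$ and $\pi$:*

1. $\eta(|\hat y_t(\pi)|+b_t(\pi))\le1$;
2. $\mathbb E_t\langle w_t,\hat y_t^2\rangle\le v$ *and* $\langle w_t,b_t\rangle\le\bar b$;
3. $|\mathbb E_t\hat y_t(\pi)-y_t(\pi)|\le b_t(\pi)$.

*Then* $\mathrm{Regret}(T)\le H\bigl[\ln|\Pi|/\eta+(\gamma+2\eta v+4\bar b)T\bigr]$.

Importance weighting of whole trajectories is unbiased but has variance of order $A^H$. Weighting by nominal occupancies has small variance, but its bias is of first order in $\zeta$. We cancel the first $k-1$ orders of the bias, at a cost in variance that is exponential only in $k$. No individual $P_t$ is ever learned.

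**Theorem 1.** *Let $n=HS^2A$ and $H\zeta\le1$. For every integer $k\ge1$, Algorithm 1 can achieve*
$$\mathrm{Regret}(T)\le10H\,n^{k/2}\Bigl(\sqrt{HST\ln A}+(H\zeta)^kT\Bigr).$$
*In particular, if $H\zeta\le n^{-\beta}$ with $\beta>0$, it can achieve regret at most* $20H^2\sqrt{S^3A\ln A}\;T^{\frac12+\frac1{4\beta}}$.

The proof starts from a Taylor expansion around $\bar P$.

**Lemma 2.** *There is a map $\phi:\Pi\to\mathbb R^{n^k}$, determined by $\bar P$, such that every episode has a vector $\vartheta_t$ with $|y_t(\pi)-\langle\phi(\pi),\vartheta_t\rangle|\le(H\zeta)^k$ for all $\pi$.*

The problem is therefore a misspecified adversarial linear bandit, and we use the least-squares estimator of Dani et al. (2008) and Bubeck et al. (2012). As usual, the misspecification is amplified by the square root of the dimension (Lattimore et al., 2020). When $\beta>1/2$, increasing $k$ shrinks the error faster than it grows the amplification.

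Theorem 1 is thus useful for $\zeta<1/(H^{3/2}S\sqrt A)$. A second estimator, which also uses the observed states, tolerates a larger radius.

**Theorem 2.** *Let $\delta\in(0,1]$ and $H\sqrt S\,\zeta\le N^{-\delta}$. Algorithm 1 can achieve*
$$\mathrm{Regret}(T)\le C_\delta H\sqrt N\;T^{1-\delta^2/240},$$
*where $C_\delta$ depends only on $\delta$.*

A *probe* $\omega$ consists of a policy, a step $h$, and a list of tests of the form "the state at step $i$ is $s$". To run it, play its policy. Its outcome $Z(\omega)$ is the reward at step $h$ if all tests pass, and zero otherwise. Let $z_t(\omega)$ be its mean outcome in episode $t$.

**Lemma 3.** *Let $B\ge2$ and $L,k\ge1$ be integers with $B^L>H$. Suppose that $\rho:=24LBH\sqrt S\,\zeta\le1$, and put $Q=N^{4k(L+1)}$. There are a set $\mathcal W$ of at most $Q$ probes and vectors $\lambda^\pi\in\mathbb R^{\mathcal W}$ with $\|\lambda^\pi\|_1\le Q$, all determined by $\bar P$, such that*
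$$\Bigl|y_t(\pi)-\sum_{\omega\in\mathcal W}\lambda^\pi(\omega)z_t(\omega)\Bigr|\le\rho^k\qquad\text{for all }t,\pi.$$

The idea is to replace $\pi$ on each time interval by a signed combination of a few fixed policies. The replacement is exact under $\bar P$. Under $P_t$, its error is $O(\sqrt S\zeta)$ times the length of the interval. We write the total error as a telescoping sum whose terms mostly involve short intervals, and then approximate those terms in the same way. Each repetition gains a factor $\rho$. This Richardson iteration is borrowed from error reduction for weighted pseudorandom generators (Cohen et al., 2021; Pyne and Vadhan, 2021).

Theorem 2 follows by running a uniformly random probe in each exploration episode.

## 4. FPL for Unknown Nominal Transition

Both estimators correct for any error of order $\zeta$ in the nominal transition. A coarse estimate of $\bar P$ is therefore enough, and it never needs to be refined.

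**Theorem 3.** *Let $\mathcal R(S,\zeta)$ denote any of the bounds in Theorems 1 and 2, and suppose that its hypothesis holds for $(S+1,3\zeta)$. Without knowing $\bar P$, an agent can achieve*
$$\mathrm{Regret}(T)\le\mathcal R(S+1,3\zeta)+H^2SA\,n_0+H,\qquad n_0=\bigl\lceil2\zeta^{-2}\ln(2^SNT)\bigr\rceil.$$
*Consequently, for fixed $\beta>0$ and $\delta\in(0,1]$, it can achieve regret*

- $\mathrm{poly}(N)\,T^{\frac12+\frac1{4\beta}}$ *when* $3H\zeta\le(H(S+1)^2A)^{-\beta}$;
- $\mathrm{poly}(N)\,T^{1-\delta^2/960}$ *when* $H\sqrt S\,\zeta\le N^{-\delta}$.

Rarely visited states are handled as in R-max (Brafman and Tennenholtz, 2002).

> **Algorithm 2: FPL with unknown nominal transition.** Add an absorbing state $\top$ with reward $1$ at every step. In each episode:
> 1. Call $(h,s,a)$ *known* if it has been visited at least $n_0$ times.
> 2. Define a nominal transition. A known triple uses the empirical law of its first $n_0$ successors. An unknown triple leads to $\top$.
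> 3. Run one episode of Algorithm 1 with this nominal transition. If the trajectory meets an unknown triple, report to Algorithm 1 that it moved to $\top$.

## 5. Lower Bounds

The results of this section hold for agents that know $\bar P$ and may use the whole history.

A perturbation of radius $\zeta$ changes every value by at most $H^2\zeta$. One might therefore expect it to cost about $H^2\zeta$ per episode, whatever the number of states. This is false.

**Theorem 4 (states).** *Let $d\ge2$, $K=2^d-1$, $J=dK$ and $q=2^l\ge2J$. Take $A=2$, $H=Jl+1$, $S=q^{d+2}$ and $\zeta=4J/q$. For every $T\le\frac14\bigl(\frac q{d+1}\bigr)^K$ and every agent, some adversary of radius $\zeta$ forces $\mathrm{Regret}(T)\ge T/4$.*

Fix $d$ and let $q$ grow. Then $H=O(\log S)$ and $\zeta=O(S^{-1/(d+2)})$, while the regret stays linear for $\Omega(S^{K/(d+2)})$ episodes. Given $C,\kappa>0$, choose $d$ with $\kappa K>C(d+2)$. For $0<\alpha<1/(d+2)$, no agent can then guarantee
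$$\mathrm{Regret}(T)\le N^C\,T^{1-\kappa}+(HA)^C\,S^\alpha\,\zeta T.$$

The construction borrows the line test of the sum-check protocol (Lund et al., 1992). A state is a claim about a secret polynomial, and a false claim turns true only when a random field element hits a root. Such lucky transitions are rare, so the adversary can remove them in some episodes and make up for them in the others. The trajectories then look exactly nominal. In the episodes that carry reward, however, a single mistake is permanent.

The next theorem shows that the power of $H$ in Theorem 2 is optimal. Its proof slows down the combination lock of Tian et al. (2021).

**Theorem 5 (horizon).** *Let $S=7$, $A=2$, $0<\zeta\le1$ and $k=\bigl\lfloor (H-1)/(1+\lceil\zeta^{-1}\ln(2H)\rceil)\bigr\rfloor$. For every $T\le2^{k-2}$ and every agent, some adversary of radius $\zeta$ forces $\mathrm{Regret}(T)\ge T/4$.*

For fixed $S\ge7$ and $A$, the threshold is therefore $\zeta=H^{-1\pm o(1)}$. At radius $H^{-1-\delta}$, average regret $\epsilon$ takes $\mathrm{poly}(H,1/\epsilon)$ episodes. At radius $H^{-1+\delta}$, average regret below $1/4$ takes $2^{\Omega(H^\delta/\log H)}$ episodes.

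**Theorem 6 (actions and rate).** *Let $S=2$, $H=k+1$ and $0<\zeta\le1/2$. For every $T\le A^k\zeta^{-2k}/8$ and every agent, some adversary of radius $\zeta$ forces $\mathrm{Regret}(T)\ge\zeta^kT/8$.*

Fix $k$, take $\zeta=\Theta(A^{-\beta})$ and the largest allowed $T$, and let $A$ grow. Then $T=\Theta(A^{k(1+2\beta)})$ and the regret is $\Omega(T^{\frac12+\frac1{4\beta+2}})$. Since $k$ is arbitrary, no polynomial prefactor permits a smaller exponent. The optimal exponent in the setting of Theorem 1 is thus
$$\frac12+\frac1{4\beta}-O(\beta^{-2}).$$
Letting $\beta\to0$ shows that the factor $A^{-\delta}$ in the hypothesis of Theorem 2 cannot be dropped.

Algorithm 1 enumerates policies and does not run in polynomial time. This cannot be repaired under a standard complexity assumption.

**Theorem 7 (computation).** *Fix $\kappa>0$ and an integer $c\ge1$. Let $S=A=2$ and $\zeta=H^{-c}$. If an agent running in time $\mathrm{poly}(H,T)$ guarantees regret at most $\mathrm{poly}(H)\,T^{1-\kappa}+\zeta T/200$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

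For small radii, the linear term of Jin et al. (2023) is therefore statistically avoidable but computationally necessary.

Two gaps remain. One is the $O(\beta^{-2})$ term above. The other is the exact power of $S$: we do not know whether radius $S^{-\alpha}$, for fixed $0<\alpha\le1/2$, can be tolerated with a polynomial whose degree depends on $\alpha$.

## A. Some Basic Facts

**Fact 1** (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Theorem 21.1). *Every finite set $\mathcal X\subset\mathbb R^D$ carries a distribution $\mu$ on at most $D^2$ points such that $\Sigma=\mathbb E_{u\sim\mu}uu^\top$ has range $\mathrm{span}(\mathcal X)$ and $x^\top\Sigma^+x\le D$ for all $x\in\mathcal X$.*

In particular, $x=\sum_u\mu(u)(x^\top\Sigma^+u)\,u$. By Cauchy–Schwarz, the coefficients have $\ell_1$ norm at most $\sqrt D$.

**Fact 2.** *Let $U_i$ be stochastic matrices and $\|U_i'-U_i\|\le\epsilon_i$. Then $\|\prod U_i'-\prod U_i\|\le e^{\sum\epsilon_i}-1$. If the $U_i'$ are also stochastic, the bound improves to $\sum\epsilon_i$.*

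*Proof.* Expanding the product gives the bound $\prod(1+\epsilon_i)-1$. For the second claim, replace one factor at a time. ∎

**Fact 3.** *If $\eta|x_t(\pi)|\le1$ and $w_t\propto\exp(\eta\sum_{\tau<t}x_\tau)$, then for all $\pi$ and $T'$,*
$$\sum_{t\le T'}\bigl(x_t(\pi)-\langle w_t,x_t\rangle\bigr)\le\frac{\ln|\Pi|}\eta+\eta\sum_{t\le T'}\langle w_t,x_t^2\rangle.$$

*Proof.* The logarithm of the total weight starts at $\ln|\Pi|$ and ends at no less than $\eta\sum_tx_t(\pi)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it grows by at most $\langle w_t,\eta x_t+\eta^2x_t^2\rangle$ in round $t$. ∎

## B. Proof of Lemma 1

Put $x_t=\hat y_t+b_t$. By the Gumbel-max identity, $w_t$ has the form required in Fact 3. The hypotheses give
$$\mathbb E_tx_t(\pi)\ge y_t(\pi),\qquad \mathbb E_t\langle w_t,x_t\rangle\le\langle w_t,y_t\rangle+2\bar b,\qquad \eta\,\mathbb E_t\langle w_t,x_t^2\rangle\le2\eta v+2\bar b,$$
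where the last bound uses $\eta b_t\le1$. Also $\mathbb E_tY_t\ge\langle w_t,y_t\rangle-\gamma$. Taking expectations in Fact 3 proves the lemma. ∎

Fact 3 holds for every prefix. Hence the same bound applies if we stop counting regret at an episode that is identified before it is played. Condition 3 is then needed only for the counted episodes.

## C. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Drop the index $t$ and write $P=\bar P+\Delta$. We have
$$y(\pi)=\frac1H\sum_{h=1}^He_{s_1}^\top P_1^\pi\cdots P_{h-1}^\pi r_h^\pi.$$
Expand each product from the left, and stop expanding a term once it contains $k$ factors $\Delta_i^\pi$. There are at most $\binom Hk$ stopped terms. Each has norm at most $\zeta^k$, since its other factors are stochastic. Discarding them changes $y(\pi)$ by at most $(H\zeta)^k$.

What remains is a linear combination of monomials, each consisting of one entry of $r$ and at most $k-1$ entries of $\Delta$. The coefficients depend only on $\pi$ and $\bar P$. There are at most $HSA(1+(H-1)S^2A)^{k-1}\le n^k$ such monomials. ∎

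*Proof of Theorem 1.* Put $D=n^k$, $\epsilon=(H\zeta)^k$ and $\gamma=\sqrt{D\ln|\Pi|/T}$. If $\gamma>1/2$, the claimed bound exceeds $HT$, so assume $\gamma\le1/2$.

Explore with the distribution $\mu$ that Fact 1 gives for the vectors $\phi(\pi)$. The played policy $\pi_t$ then has law $p_t=(1-\gamma)w_t+\gamma\mu$. Define
$$\Sigma_t=\mathbb E_{\sigma\sim p_t}\phi(\sigma)\phi(\sigma)^\top,\qquad \Lambda_t(\pi)=\phi(\pi)^\top\Sigma_t^+\phi(\pi),$$
$$\hat y_t(\pi)=\phi(\pi)^\top\Sigma_t^+\phi(\pi_t)\,Y_t,\qquad b_t(\pi)=\epsilon\bigl(1+\sqrt{\Lambda_t(\pi)}\bigr).$$

Since $p_t\ge\gamma\mu$ and $p_t\ge w_t/2$, we have $\Lambda_t\le D/\gamma$ and $\langle w_t,\Lambda_t\rangle\le2D$. Thus $|\hat y_t|\le D/\gamma$ and $b_t\le2D/\gamma$, so condition 1 of Lemma 1 holds with $\eta=\gamma/(3D)$. As $\mathbb E_t\hat y_t^2\le\Lambda_t$, condition 2 holds with $v=2D$ and $\bar b=\frac52\epsilon\sqrt D$.

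Let $e_t(\pi)=y_t(\pi)-\langle\phi(\pi),\vartheta_t\rangle$. Then
$$\mathbb E_t\hat y_t(\pi)-y_t(\pi)=\mathbb E_{\sigma\sim p_t}\bigl[\phi(\pi)^\top\Sigma_t^+\phi(\sigma)\,e_t(\sigma)\bigr]-e_t(\pi).$$
Lemma 2 and Cauchy–Schwarz give condition 3. Lemma 1 now yields
$$\mathrm{Regret}(T)/H\le6\sqrt{DT\ln|\Pi|}+10\,\epsilon\sqrt D\,T,$$
which implies the first claim.

For the second, take $k=\max\{1,\lceil\ln T/(2\beta\ln n)\rceil\}$. Then $\epsilon\le T^{-1/2}$ and $n^{k/2}\le\sqrt n\,T^{1/(4\beta)}$. ∎

## D. Proof of Lemma 3

Fix $\pi$ and a transition $P$ within radius $\zeta$ of $\bar P$. Write $M_{i,j}=P_{i+1}^\pi\cdots P_j^\pi$, with $M_{i,i}$ the identity. Put $u=2\sqrt S\zeta$. The assumption $\rho\le1$ implies $uH\le1$.

**Words.** A *piece* on an interval of steps $(i,j]$ is a pair $(s,\sigma)$, where $s$ is a state and $\sigma$ lists deterministic decision rules for those steps. Its matrix agrees with $P_{i+1}^\sigma\cdots P_j^\sigma$ in row $s$ and is zero elsewhere.

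A *word* is a concatenation of pieces on consecutive intervals, and its matrix is the product of theirs. Extend concatenation and matrices linearly to formal combinations $X$ of words. Write $[X]$ for the matrix of $X$ under $P$, and $|X|$ for the $\ell_1$ norm of its coefficients. Then $[XX']=[X][X']$ and $|XX'|\le|X||X'|$.

**Basic pieces.** For each interval of length at least two and each $s$, apply Fact 1 to the rows that the pieces $(s,\sigma)$ have under $\bar P$. This selects at most $S^2$ pieces, which we call *basic*. The nominal row of $(s,\pi)$ is a combination of their nominal rows with coefficient norm at most $\sqrt S$. Let $R_{i,j}$ be the sum of these combinations over $s$.

On an interval of length one, the basic pieces are the $SA$ pairs $(s,a)$ with a constant action $a$. Put $R_{j-1,j}=\sum_s(s,\pi_j(s))$.

By Fact 2, changing $\bar P$ to $P$ moves the row of any piece on $(i,j]$ by at most $\zeta(j-i)$. Therefore
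$$\|[R_{i,j}]-M_{i,j}\|\le(\sqrt S+1)\zeta(j-i)\le u(j-i),\qquad [R_{j-1,j}]=M_{j-1,j}.\tag{1}$$
Also $|R_{i,j}|\le S^{3/2}$. By Fact 2 and $uH\le1$, every product $X$ of $R$'s over a partition of $(i,j]$ satisfies
$$\|[X]-M_{i,j}\|\le2u(j-i),\qquad\|[X]\|\le3.\tag{2}$$

**Telescoping.** Cut $(i,j]$ into at most $L$ intervals whose lengths are the nonzero terms of the base-$B$ expansion of $j-i$, largest first. Let $G_{i,j}$ be the product of the corresponding $R$'s, and let $G_{i,i}$ be the empty word. Define
$$E_{i,j}=G_{i,j-1}R_{j-1,j}-G_{i,j}.$$
By the equality in (1), $[E_{i,j}]M_{j,h}=[G_{i,j-1}]M_{j-1,h}-[G_{i,j}]M_{j,h}$. Summing over $j$ gives
$$M_{i,h}=[G_{i,h}]+\sum_{j=i+1}^h[E_{i,j}]M_{j,h}.\tag{3}$$

Let $cB^l$ be the smallest nonzero term in the expansion of $j-i$. The numbers $j-i$ and $j-i-1$ have the same digits above position $l$. So the two products in $E_{i,j}$ share a prefix, and their remaining factors partition the same interval of length $cB^l<B^{l+1}$.

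By (2), $\|[E_{i,j}]\|\le3\cdot4uB^{l+1}$. For fixed $i$, each $l\in\{0,\dots,L-1\}$ occurs for at most $H/B^l$ values of $j$. Hence
$$\sum_{j=i+1}^H\|[E_{i,j}]\|\le12uHLB=\rho.\tag{4}$$

**Iteration.** Set $X^0_{i,h}=0$ and
$$X^k_{i,h}=G_{i,h}+\sum_{j=i+1}^hE_{i,j}X^{k-1}_{j,h}.$$
Subtracting from (3) gives $M_{i,h}-[X^k_{i,h}]=\sum_j[E_{i,j}](M_{j,h}-[X^{k-1}_{j,h}])$. By (4) and induction,
$$\|M_{i,h}-[X^k_{i,h}]\|\le\rho^k.\tag{5}$$

**Probes.** A word $\omega$ on $(0,h]$ defines a probe. Follow its decision rules, test that each piece $(s,\sigma)$ is entered in state $s$, and read the reward at step $h$. Play a default action after step $h$. Define
$$\lambda^\pi=\frac1H\sum_{h=1}^HX^k_{0,h-1}R_{h-1,h}.$$
By the Markov property,
$$\sum_\omega\lambda^\pi(\omega)z(\omega)=\frac1H\sum_he_{s_1}^\top[X^k_{0,h-1}]\,r_h^\pi.$$
By (5), this is within $\rho^k$ of $y(\pi)$.

Each word in $\lambda^\pi$ has at most $m=k(L+1)$ basic pieces. Let $\mathcal W$ be the set of all nonempty words that start at step $1$ and consist of at most $m$ basic pieces. At most $H\max\{S^3,SA\}\le N^3$ basic pieces start at a given step, so $|\mathcal W|\le2N^{3m}\le Q$.

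Finally, the recursion gives $|X^k_{i,h}|\le(3HS^{3(L+1)/2})^k$. Hence $\|\lambda^\pi\|_1\le S(3H)^kS^{3m/2}\le Q$. ∎

## E. Proof of Theorem 2

Take $L=\lceil3/\delta\rceil$ and $B=\lceil N^{\delta/3}\rceil$, so that $B^L\ge N>H$. If $N$ exceeds a constant $N_0(\delta)$, then
$$\rho\le48LN^{-2\delta/3}\le N^{-\delta/2}.$$
Assume this for now. Let $k$ be the largest integer with $N^k\le T^{\delta/120}$. If $k=0$, then $H\sqrt N\,T^{1-\delta^2/240}\ge HT$ and there is nothing to prove. Otherwise apply Lemma 3. Since $L+1\le5/\delta$,
$$Q\le N^{20k/\delta}\le T^{1/6},\qquad\rho^k\le N^{\delta/2}\,T^{-\delta^2/240}.$$

In an exploration episode, run a uniformly random $\omega\in\mathcal W$ and set
$$\hat y_t(\pi)=|\mathcal W|\,\lambda^\pi(\omega)Z(\omega)/\gamma.$$
In other episodes, set $\hat y_t=0$. Let $b_t\equiv\rho^k$. Then $|\hat y_t|\le Q^2/\gamma$ and $\mathbb E_t\hat y_t^2\le Q^3/\gamma$, and Lemma 3 gives condition 3 of Lemma 1.

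Take $\gamma=Q(\ln|\Pi|/T)^{1/3}$ and $\eta=\gamma^2/(2Q^3)$. If $\gamma\le1$, Lemma 1 gives
$$\mathrm{Regret}(T)/H\le4Q(\ln|\Pi|)^{1/3}T^{2/3}+4\rho^kT.$$
If $\gamma>1$, this inequality is trivial. As $\ln|\Pi|\le N$, the right side is at most $8\sqrt N\,T^{1-\delta^2/240}$.

If $N\le N_0$, explore uniformly over $\Pi$ and use $\hat y_t(\pi)=|\Pi|\mathbf 1\{\pi_t=\pi\}Y_t/\gamma$ in exploration episodes. This estimator is unbiased and does not use $\bar P$. The same calculation with $Q=|\Pi|\le e^{N_0}$ gives regret at most $C_\delta HT^{2/3}$. ∎

## F. Proof of Theorem 3

Fix a triple $(h,s,a)$ and a vector $f\in\{\pm1\}^S$. At each visit, $f(s_{h+1})-\langle\bar P_h(\cdot|s,a),f\rangle$ has conditional mean at most $\zeta$ and lies in an interval of length $2$. By the Azuma–Hoeffding inequality, the probability that $n_0$ visits occur and their average exceeds $2\zeta$ is at most $e^{-n_0\zeta^2/2}$.

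Take a union bound over triples and vectors. With probability at least $1-1/T$, every empirical law used by Algorithm 2 is within $2\zeta$ of $\bar P$, and hence within $3\zeta$ of every $P_t$.

Stop counting regret at the first episode that begins with a less accurate estimate. The uncounted episodes contribute at most $H$ in expectation.

In a counted episode, Algorithm 1 interacts with the MDP obtained from $(P_t,r_t)$ by redirecting the unknown triples to $\top$. This MDP has $S+1$ states and is within radius $3\zeta$ of the current nominal transition. Lemma 1 does not require the nominal transition to be the same in each episode, and $\eta,\gamma$ do not depend on it. By the remark in Appendix B, the regret in these modified MDPs is at most $\mathcal R(S+1,3\zeta)$.

The modification can only increase the value of the comparator. It changes the agent's reward only in episodes that visit an unknown triple, and then by at most $H$. There are at most $HSAn_0$ such episodes. This proves the first bound.

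For the two consequences, run the algorithm with the largest $\zeta$ that the hypothesis allows, so that $n_0\le\mathrm{poly}(N)\ln(2T)$. The first is then immediate. For the second, when $N$ is large,
$$3H\sqrt{S+1}\,\zeta\le4N^{-\delta}\le(H(S+1)A)^{-\delta/2},$$
so Theorem 2 applies with $\delta/2$. When $N$ is bounded, use the last paragraph of Appendix E. ∎

## G. Proofs of Theorems 4 and 5

**Lemma 4.** *Let $\theta$ be random. Given $\theta$, let the MDPs of the episodes be i.i.d., with rewards in $\{0,1\}$ paid only at step $H$. Suppose that:*

- *(a) for every $\theta$ and every strategy, the state-action trajectory of an episode has the same law as under $\bar P$;*
- *(b) the reward is zero unless the trajectory lies in a set $\mathcal T_\theta$;*
- *(c) under $\bar P$, a strategy independent of $\theta$ produces a trajectory in $\mathcal T_\theta$ with probability at most $p$;*
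- *(d) for every $\theta$, some policy in $\Pi$ has expected value at least $1/2$.*

*Then for $T\le1/(4p)$, every agent has regret at least $T/4$ for some $\theta$.*

*Proof.* Let $\Pr_0$ describe the agent interacting with $\bar P$ and zero rewards. By (a), the probability of seeing given trajectories $\tau_1,\dots,\tau_t$, with no reward before episode $t$, is at most $\Pr_0(\tau_1,\dots,\tau_t)$.

By (b), the first reward therefore arrives in episode $t$ with probability at most $\Pr_0(\tau_t\in\mathcal T_\theta)$. By (c), this averages to at most $p$ over $\theta$. So the agent receives any reward at all with probability at most $Tp\le1/4$, and its expected total is at most $T/4$. Compare with (d). ∎

*Proof of Theorem 4.* Let $\mathbb F$ be the field with $q$ elements.

**Nominal transition.** A state holds a *claim* $(x,v)\in\mathbb F^d\times\mathbb F$ and a buffer of $l$ bits. The initial claim is $(0,0)$. The first $H-1$ steps form $J$ *moves* of $l$ steps each.

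During move $j$, the agent's binary actions spell an element $a\in\mathbb F$, with the earlier bits stored in the buffer. At the last step of the move, a uniform $u\in\mathbb F$ is drawn. The buffer is cleared and the claim becomes
$$(x+ue_i,\ v+ua),$$
where $i\in\{1,\dots,d\}$ and $i\equiv j\pmod d$.

**Adversary.** The secret $\theta$ is a uniformly random multilinear polynomial $f:\mathbb F^d\to\mathbb F$ with $f(0)=0$. These polynomials form a space of dimension $K$. A claim is *true* if $v=f(x)$.

The error after a move is $v+ua-f(x+ue_i)$, an affine function of $u$. Call the move *honest* if this function is identically zero. Otherwise it has at most one root.

In each episode, draw independent bits $\xi_1,\dots,\xi_J$ with mean $1/(2J)$. If move $j$ is dishonest and has a root, give that root probability $2J\xi_j/q\le1$ and spread the remaining mass uniformly over the other values of $u$. Leave all other transitions unchanged. The resulting transition depends only on the step, state and action, and it is within radius $4J/q$.

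At step $H$, pay reward $1$ if the claim is true and all $\xi_j$ are zero.

**Conditions of Lemma 4.** The bit $\xi_j$ is independent of the trajectory before the draw in move $j$. Averaging over it makes $u$ uniform. This gives (a).

A move from a false claim is dishonest, since its error is nonzero at $u=0$. If all $\xi_j$ vanish, a dishonest move always leads to a false claim. So a reward requires every claim on the trajectory to be true. Let $\mathcal T_\theta$ be the set of such trajectories. This gives (b).

The policy that spells $a=f(x+e_i)-f(x)$ is Markov and always honest. It earns the reward with probability $(1-\frac1{2J})^J\ge\frac12$. This gives (d).

For (c), let $x^{(1)},\dots,x^{(K)}$ be the points after moves $d,2d,\dots,Kd$. Under $\bar P$ they are independent and uniform in $\mathbb F^d$. Let $\nu$ be the rank of the linear functionals $f\mapsto f(x^{(j)})$. The trajectory is independent of $f$, so, given the trajectory, these $K$ claims are all true with probability at most $q^{-\nu}$.

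Given fewer than $K$ points, some nonzero multilinear polynomial vanishes at all of them and at $0$. By the Schwartz–Zippel lemma, it vanishes at the next point with probability at most $d/q$. If it does not vanish there, the rank increases. Therefore
$$\mathbb E\,q^{-\nu}\le\Bigl(\frac dq+\frac1q\Bigr)^K.$$
Lemma 4 with $p=((d+1)/q)^K$ completes the proof. ∎

*Proof of Theorem 5.* There are two *resting* states $\pm1$, four *waiting* states $(s,a)\in\{\pm1\}\times\mathcal A$, and an absorbing *dead* state. The start state is $+1$. Put $m=\lceil\zeta^{-1}\ln(2H)\rceil$. An episode has $k$ blocks of $m+1$ steps, after which the state stays fixed.

At the first step of a block, action $a$ takes resting state $s$ to waiting state $(s,a)$, and waiting states move to the dead state. At each of the other $m$ steps, a resting state stays fixed. A waiting state exits to a resting state with probability $\zeta$ and otherwise stays fixed. Under $\bar P$, the exit sign is uniform.

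Draw $\theta$ uniformly from $\mathcal A^k$. In each episode, set $\sigma_0=1$ and draw independent uniform signs $\sigma_1,\dots,\sigma_k$. In block $j$, waiting state $(\sigma_{j-1},\theta_j)$ exits to $\sigma_j$, and the other three exit to $-\sigma_j$. The radius is $\zeta$. At step $H$, resting state $\sigma_k$ pays reward $1$.

The sign $\sigma_j$ is independent of $\sigma_{j-1}$ and of the trajectory before the exit in block $j$. So each exit sign is uniform, which gives (a).

By backward induction, a reward requires action $\theta_j$ at the start of every block $j$. This gives (b) and (c) with $p=2^{-k}$.

The policy that plays these actions fails only if it does not exit in some block. That has probability at most $ke^{-\zeta m}\le1/2$, which gives (d). Apply Lemma 4. ∎

## H. Proof of Theorem 6

The states are $\pm1$, the start state is $s_1=1$, and the nominal transitions are uniform. Fix $\theta\in\mathcal A^k$. In each episode, draw independent uniform signs $\xi_h(a)$ for $h\le k$ and $a\in\mathcal A$, and set
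$$P_h(s'|s,a)=\tfrac12\bigl(1+\zeta ss'\xi_h(a)\bigr).$$
The radius is $\zeta$. The only reward is $(1+\chi)/2$ at step $H$, where $\chi=s_H\prod_h\xi_h(\theta_h)$.

Let $\epsilon=\zeta^k$. Apart from the agent's own action probabilities, the probability of a trajectory together with a value of $\chi$ is
$$2^{-k-1}\,\mathbb E_\xi\Bigl[\prod_h\bigl(1+\zeta s_hs_{h+1}\xi_h(a_h)\bigr)\Bigl(1+\chi s_H\prod_h\xi_h(\theta_h)\Bigr)\Bigr]=2^{-k-1}\bigl(1+\chi\,\epsilon\,\mathbf 1\{a_{1:k}=\theta\}\bigr).$$
Thus the observed states are fair coins. The reward is Bernoulli with mean $(1+\epsilon)/2$ if $a_{1:k}=\theta$, and with mean $1/2$ otherwise.

Let $T_\theta$ count the episodes with $a_{1:k}=\theta$. Let $\mathbb E_0$ refer to the process in which all rewards are fair coins. Each such episode contributes $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$ to the KL divergence of that process from the true one. By Pinsker's inequality,
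$$\mathbb E_\theta T_\theta\le\mathbb E_0T_\theta+T\sqrt{\epsilon^2\,\mathbb E_0T_\theta/2}.$$
Since $\sum_\theta T_\theta=T$, the average of the right side over $\theta$ is at most
$$T/A^k+T\sqrt{\epsilon^2T/(2A^k)}\le3T/4.$$
For some $\theta$, the regret is therefore at least $\frac\epsilon2\cdot\frac T4$. ∎

## I. Proof of Theorem 7

Approximating Max-Cut within any constant factor larger than $16/17$ is NP-hard (Håstad, 2001). Take a graph on the vertices $1,\dots,H$. For $a\in\{0,1\}^H$, let $\mathrm{cut}(a)$ be the fraction of edges that $a$ cuts. Its maximum $\mathrm{cut}^*$ is at least $1/2$.

The states are *alive* and *dead*. The agent starts alive, and the nominal transition preserves the state. In each episode, draw a uniform edge $\{i,j\}$ with $i<j$ and a uniform bit $\xi$. Action $\xi$ at step $i$ kills the agent with probability $\zeta/2$. Action $\xi$ at step $j$ pays $1$ if the agent is alive. The radius is $\zeta$.

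Fix the agent's random bits for episode $t$. Let $a^t$ be the string it would play in that episode if it stayed alive and saw only zero rewards. This string can be computed by simulation, and it is independent of the current edge and bit.

Unless it is killed, the agent follows $a^t$ through step $j$. Its expected reward given $a^t$ is therefore
$$\tfrac12-\tfrac\zeta4\bigl(1-\mathrm{cut}(a^t)\bigr).$$
The same formula gives the expected value of the policy that always plays a fixed string. For a sufficiently large $T=\mathrm{poly}(H)$, the assumed regret bound yields
$$\frac1T\sum_t\mathbb E\bigl[\mathrm{cut}^*-\mathrm{cut}(a^t)\bigr]\le0.021\le0.042\,\mathrm{cut}^*.$$
By Markov's inequality, with probability at least $0.16$ some $a^t$ satisfies $\mathrm{cut}(a^t)\ge0.95\,\mathrm{cut}^*$. Repeat the simulation a constant number of times and keep the best cut. Since $0.95>16/17$, this gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
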